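# Sharpness-Aware Minimization Descends the Top Hessian Eigenvalue from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) is believed to oscillate across a valley of minimizers along the direction of highest curvature, and thereby to drift down the gradient of the top Hessian eigenvalue. Beyond quadratic losses, existing proofs assume that the iterates acquire a large enough component in that direction. We remove this assumption. For a smooth loss with a nondegenerate manifold of minimizers and any initialization with a density, unmodified full-batch SAM converges in probability to the gradient flow of the top eigenvalue, for as long as that eigenvalue stays simple. The result holds when the radius is small relative to the step size, covers both vanishing and constant step sizes, and uses no injected noise. Examples show that neither the random start nor the simple eigenvalue can be dropped.

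## 1 Introduction

SAM [1] is a widely used method for steering training towards flat minima. With step size $\eta$ and radius $\rho$, its full-batch form is

$$x_{t+1}=x_t-\eta\nabla L(x_t+\rho u_t),\qquad u_t=\frac{\nabla L(x_t)}{\|\nabla L(x_t)\|}.\tag{1}$$

The standard account of its implicit bias has three stages [2, 3]. The iterates approach a manifold of minimizers. The gradient then aligns with the top eigenvector of the Hessian. Finally, third-order terms move the iterates along the manifold and reduce the top eigenvalue $\lambda_1$.

The middle stage has been proved for quadratics [2], where the Hessian is constant and there is no sharpness to reduce. For general losses, Wen, Ma and Li [3] assume that some iterate has a component of order at least $\rho^2$ along the top eigenvector. This is a hypothesis about the trajectory, so it leaves open whether SAM itself reduces $\lambda_1$.

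Random initialization does not obviously supply the hypothesis. The approach to the manifold contracts the top direction fastest, and can leave a random spread far smaller than the nonlinear terms. Near the manifold the update is discontinuous and non-invertible, so it can compress this spread further. The iterates may also visit several cycles along lower eigenvectors, and must escape from each with the randomness that remains. We make the following contributions.

1. (Obstructions; Section 4) From a null set of starting points, SAM can increase $\lambda_1$. From a random start, it can overshoot an eigenvalue crossing by a constant distance (Proposition 1).
2. (Algorithm analysis; Section 5) From a random start, SAM aligns with the top eigenvector (Theorem 4) and follows the gradient flow of $\lambda_1$ while $\lambda_1$ is simple (Theorem 5). We need $\rho/\eta\to0$, but no hypothesis on the trajectory or on the lower eigenvalues. The condition in [3] that $\eta\log(1/\rho)$ be small is also removed.

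**Notation.** We write $|B|$ for the Lebesgue measure of a Borel set and put $\ell=\log(1/\rho)$. Asymptotic notation refers to a sequence of pairs $(\eta,\rho)$, and all statements hold far enough along it. The constants $C,c>0$ may change between lines and do not depend on the position in the sequence.

## 2 Related work

**Dynamics of SAM.** Bartlett, Long and Bousquet [2] prove that on a convex quadratic, SAM converges from most random starts to a two-cycle along the top eigenvector. For other losses they compute one step started on that cycle. The potential in Lemma 3 is theirs, up to sign and scaling.

Wen, Ma and Li [3] derive the limiting flow for $C^4$ losses, with an error rate, when $\eta\log(1/\rho)$ and $\rho/\eta$ are small. They assume an eigengap and the trajectory hypothesis above. Luo et al. [4] also identify alignment as the key condition, and modify SAM to enforce it. We keep the update (1) and prove alignment, at the price of more smoothness and no rate.

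**Edge of stability.** Arora, Li and Panigrahi [5] obtain a related flow for normalized gradient descent with small perturbations injected during training. Lyu, Li and Arora [6] treat scale-invariant losses from a randomly perturbed start near the manifold. Our randomness enters once, at a macroscopic distance from the manifold.

**Escape from unstable sets.** Stable manifold arguments show that first-order methods almost always avoid strict saddles [7]. They give no time bound, and escape can be very slow [8]. We need a bound as $\rho\to0$, for a map whose Jacobian can vanish.

Our tools are the classical cone and graph transform methods [9] and a sublevel set estimate [11]. The cone step compares a floor on expanding directions with a ceiling on the others. Bienstock et al. [10] use a linear version of this comparison for the power method under drift.

## 3 Mathematical framework

**Definition 1 (Loss).** The loss $L:\mathbb R^D\to\mathbb R$ is $C^\infty$ with $\|\nabla^2L\|\le\beta$. The set $\Gamma$ is a smooth embedded submanifold of codimension $M\ge1$. It consists of local minimizers at which $\nabla^2L$ has rank $M$.

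For $y\in\Gamma$, let $\lambda_1(y)\ge\dots\ge\lambda_M(y)>0$ be the nonzero Hessian eigenvalues, with $\lambda_2=0$ if $M=1$. Put $\Gamma_+=\{y\in\Gamma:\lambda_1>\lambda_2\}$. On $\Gamma_+$, let $e_1(y)$ be a unit top eigenvector.

**Definition 2 (Regime).** The pairs $(\eta,\rho)$ are positive and satisfy $\eta\le1/(2\beta)$, $\eta\to\eta_*\ge0$ and $\rho/\eta\to0$.

Let $\Phi(x)$ be the limit of gradient descent from $x$ with step $\eta_*$, or of gradient flow if $\eta_*=0$. Let $U$ be the set on which this limit exists and lies in $\Gamma$. We set $u_t=0$ when $\nabla L(x_t)=0$.

**Definition 3 (Sharpness flow).** If $\Phi(x_0)\in\Gamma_+$, let $X$ be the maximal solution in $\Gamma_+$ of

$$\dot X=-\frac{2}{(2-\eta_*\lambda_1(X))^2}\,\nabla_\Gamma\lambda_1(X),\qquad X(0)=\Phi(x_0),\tag{2}$$

where $\nabla_\Gamma$ is the Riemannian gradient.

At $\eta_*=0$ this is the flow of [3]. For $\eta_*>0$ it is a time change of that flow, with the speed given by the one-step computation in [2].

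## 4 Two obstructions

Consider the loss

$$L(y,v,w)=\tfrac12(1+y)v^2+\tfrac12(1-y)w^2,\qquad \Gamma=\{(y,0,0):|y|<\tfrac12\},$$

multiplied by a radial cutoff equal to one on the unit ball. On $\Gamma$ we have $\lambda_1=1+|y|$, so the flattest minimizer is at $y=0$.

**Proposition 1.** *Let $\eta_*=0$, and let $\mathcal B$ be a small enough ball centered at $(0.1,0,0)$. Each statement holds with probability tending to one.*

*(a) If $x_0$ is uniform on $\mathcal B\cap\{v=0\}$, then SAM moves along $\Gamma$ to $y=0.2$.*

*(b) If $x_0$ is uniform on $\mathcal B$, then SAM moves along $\Gamma$ through $y=0$ and on to $y=-0.03$.*

Part (a) rules out a theorem for every starting point. Part (b) rules out continuing (2) through a crossing as a subgradient flow. Its mechanism is delayed loss of stability [13]: the suppressed mode becomes exponentially small and needs a macroscopic time to recover. The proof is in Appendix E.

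## 5 Convergence analysis

### 5.1 The fast dynamics

On a compact coordinate patch of $\Gamma$, choose a smooth orthonormal frame $E(y)\in\mathbb R^{D\times M}$ of the normal space. Then $\nabla^2L(y)=EAE^\top$ with $A=A(y)\succ0$. We write nearby points as

$$x=y+\eta\rho\,E(y)z,\qquad z=s\omega,\quad s\ge0,\quad\|\omega\|=1.$$

Let $p_t=(y_t,z_t)$ be the coordinates of $x_t$, and let $F$ be the update (1) in these coordinates. Define

$$z^+=(I-\eta A)z-\frac{A^2\omega}{\|A\omega\|}.$$

**Lemma 2 (Normal form).** *For $s$ in any bounded range,*

$$F(y,z)=\big(y+\eta\rho^2Y,\;z^++\rho Z\big),$$

*where $Y,Z$ are smooth functions of $(y,s,\omega,\eta,\rho)$, including at $s=0$, $\eta=0$ and $\rho=0$.*

Thus $y$ is slow, while $z$ performs a perturbed nonlinear power iteration. We measure its progress by

$$G(y,z)=\|Az\|-z^\top(I-\tfrac\eta2A)z,\qquad G_t=G(p_t).$$

**Lemma 3 (Potential; cf. [2]).** *We have $\nabla_zG=-(z+z^+)$, and the gain $\mathcal I=G(y,z^+)-G(y,z)$ equals*

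$$\mathcal I=\Big(\|Az^+\|+\frac{\langle Az^+,A\omega\rangle}{\|A\omega\|}\Big)+\frac\eta2(z+z^+)^\top A(z+z^+).\tag{3}$$

*Both terms are nonnegative. Hence, on bounded sets,*

$$G_{t+1}-G_t=\mathcal I(p_t)+O(\rho)\ge c\eta\|\nabla_zG(p_t)\|^2-C\rho.\tag{4}$$

*The critical points of $G(y,\cdot)$ are the points $\frac{\lambda}{2-\eta\lambda}e$ with $Ae=\lambda e$ and $\|e\|=1$. The corresponding value is $g(\lambda)=\lambda^2/(4-2\eta\lambda)$, which increases with $\lambda$.*

### 5.2 Alignment and tracking

Above the level $g(\lambda_2)$, the only critical points lie on the top eigenvector. The main step is to show that SAM gets above this level.

**Theorem 4 (Alignment).** *Let $\bar x\in U\setminus\Gamma$ with $y_*=\Phi(\bar x)\in\Gamma_+$. Fix $h_*$ strictly between $g(\lambda_2(y_*))$ and $g(\lambda_1(y_*))$, both evaluated at $\eta_*$. There are a ball $\mathcal B$ around $\bar x$ and a constant $C$ with the following property.*

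*Let $\mathcal X$ be the set of $x_0\in\mathcal B$ for which the Hessians at $\Phi(x_0)$ and $y_*$ have equally many distinct eigenvalues. For all $x_0\in\mathcal X$ outside a set of measure $o(1)$, there is a time $\sigma\le C\ell/\eta+\ell^C$ at which*

$$G_\sigma\ge h_*\qquad\text{and}\qquad y_\sigma=\Phi(x_0)+o(1).$$

The sets $\mathcal X$ only localize the argument. Countably many of them cover all the relevant starting points, which gives the main result.

**Theorem 5 (SAM follows the sharpness flow).** *In the setting of Definitions 1 and 2, let $x_0$ have a fixed absolutely continuous law, and let $T>0$. Let $\Omega_T$ be the event that $x_0\in U$ and that (2) has a solution in $\Gamma_+$ on $[0,T]$. On $\Omega_T$,*

$$\max_{\rho\le\eta\rho^2t\le T}\Big\{\|x_t-X(\eta\rho^2t)\|+\min_\pm\big\|u_t\pm e_1(X(\eta\rho^2t))\big\|\Big\}\longrightarrow0\quad\text{in probability.}$$

**Proof sketch.** We maintain the property that the iterate is unlikely to lie in any prescribed set of measure $\exp(-\ell^C)$. This holds on arrival near $\Gamma$, because the approach contracts distances only polynomially in $\rho$.

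A single step pulls back a set of measure $\epsilon$ to one of measure $O(\epsilon^\alpha)$. Iterating $k$ times gives the exponent $\alpha^k$, which we can afford only for $k=O(\log\ell)$. The potential shows that all longer stretches are spent near two-cycles, and we treat these separately.

- Near a cycle through the discontinuity $z=0$, the two-step map expands volume, apart from $O(\log\ell)$ exceptional steps.
- Near any other cycle along a lower eigenvector, the points that stay for $k$ steps have exponentially small measure. The Jacobian may vanish along the cycle, but a graph transform improves the pullback exponent from $\alpha^k$ to $c/k$.
- Near any other cycle along the top eigenvector, the top component is of constant size, and randomness is no longer needed.

Finitely many bands of values of $G$ lead up to $h_*$, and each band only increases the constant $C$. Appendix C gives the details. Appendix D then derives (2) by averaging over pairs of steps.

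## 6 Conclusion

Random initialization alone makes full-batch SAM align with the top Hessian eigenvector and descend the top eigenvalue. This holds until the first eigenvalue crossing and can fail beyond it.

Our proof uses compactness and gives no convergence rate in Theorem 5. It also uses many derivatives of $L$, and we do not know whether $C^4$ suffices. The regime $\rho\gtrsim\eta$ remains open, because the error term in (4) can then outweigh the gain.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR, 2023. arXiv:2210.01513.

[3] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023. arXiv:2211.05729.

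[4] H. Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. NeurIPS, 2024. arXiv:2501.12666.

[5] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022. arXiv:2205.09745.

[6] K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: sharpness reduction. NeurIPS, 2022. arXiv:2206.07085.

[7] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming, 2019.

[8] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[9] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[10] D. Bienstock, M. Jeong, A. Shukla, S.-Y. Yun. Robust streaming PCA. NeurIPS, 2022. arXiv:1902.03223.

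[11] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc., 1999.

[12] K. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.

[13] A. Neishtadt. Persistence of stability loss for dynamical bifurcations I. Differential Equations, 1987.

## Appendix A. Technical preliminaries

**Lemma 6 (Sublevel sets; see [11]).** *If $d\ge1$ and a smooth real function satisfies $|h^{(d)}|\ge c$ on an interval, then $\{|h|\le\epsilon\}$ has measure at most $C_d(\epsilon/c)^{1/d}$ in that interval.*

**Lemma 7 (Limit map; [12], see also [5]).** *For gradient flow under Definition 1, the set $U$ is open and $\Phi$ is $C^2$ on $U$.*

Since $\Phi$ is constant along flow lines, it satisfies $D\Phi(x)\nabla L(x)=0$.

**Lemma 8.** *Let $\Psi$ map a fixed neighborhood of a compact set $K\subset\mathbb R^D$ into $\mathbb R^D$, with bounded $C^2$ norm. For $\epsilon\le1$,*

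$$\big|K\cap\{|\det D\Psi|>\epsilon\}\cap\Psi^{-1}B\big|\le C\epsilon^{-D-1}|B|.$$

*Proof.* Where $|\det D\Psi|>\epsilon$, the least singular value of $D\Psi$ is at least $c\epsilon$. Cover $K$ by $C\epsilon^{-D}$ cubes whose side is a small multiple of $\epsilon$. Then $\Psi$ is injective on each cube that contains such a point. By change of variables, each cube contributes at most $|B|/\epsilon$. ∎

## Appendix B. Proofs of Lemmas 2 and 3: the fast dynamics

*Proof of Lemma 2.* For $y\in\Gamma$ we have $\nabla L(y+h)=H(y,h)h$, where $H(y,h)=\int_0^1\nabla^2L(y+th)\,dt$. So $u$ is the normalization of $H(y,\eta\rho sE\omega)E\omega$. It is smooth in $(y,s,\omega,\eta,\rho)$ and equals $EA\omega/\|A\omega\|$ at $\rho=0$.

The point $x+\rho u$ equals $y+\rho h$ with $h=\eta Ez+u$. The next iterate is therefore $y+\eta\rho k$, where $k=Ez-H(y,\rho h)h$. The vector $k$ is smooth and equals $Ez^+$ at $\rho=0$.

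Let $\Theta$ be the coordinate map $y+E(y)\xi\mapsto(y,\xi)$. Then

$$\Theta(y+\eta\rho k)=(y,0)+\eta\rho\int_0^1D\Theta(y+t\eta\rho k)\,k\,dt.$$

The integral is smooth and equals $(0,z^+)$ at $\rho=0$. Hence it equals $(0,z^+)+\rho(Y,Z)$ with $Y,Z$ smooth. ∎

*Proof of Lemma 3.* Put $f(z)=\|Az\|$. Then $z^+=(I-\eta A)z-\nabla f(z)$, which gives $\nabla_zG=-(z+z^+)$. Write $b=\nabla_zG$, so that $-z^+=z+b$. Since $G$ is even in $z$,

$$\mathcal I=\big[f(z+b)-f(z)-\langle\nabla f(z),b\rangle\big]+\|b\|^2-b^\top(I-\tfrac\eta2A)b.$$

Using $f(z)=\langle\nabla f(z),z\rangle$ gives (3). The function $G$ is Lipschitz on bounded sets, so Lemma 2 gives (4).

For a scalar $s'$, the equation $z^+=-s'\omega$ reads $(\eta sA+A^2/\|A\omega\|)\omega=(s+s')\omega$. The matrix on the left is a strictly increasing function of $A$. Therefore

$$z^+=-s'\omega\iff A\omega=\lambda\omega\text{ for some }\lambda,\text{ and }s'=\lambda-(1-\eta\lambda)s.\tag{5}$$

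Critical points correspond to $s'=s$. ∎

In the coordinates $(s,\omega)$, the quantities $z^+$, $\mathcal I$ and $\nabla_zG$ extend continuously to $s=0$, where $\nabla_zG\ne0$. All compactness arguments below use these coordinates.

## Appendix C. Proof of Theorem 4: alignment

### C.1 Notation

Let $a_1>\dots>a_J$ be the distinct eigenvalues of $A(y_*)$, with eigenspaces $V_1,\dots,V_J$. Here $\dim V_1=1$. Write $z^{(j)}$ for the component of $z$ in $V_j$.

The spectral projector for the eigenvalues near $a_j$ is smooth in $y$. We may therefore choose the frame $E$ near $y_*$ so that $A(y)$ preserves every $V_j$. Let $\bar A(y)$ be obtained by replacing each block with its mean eigenvalue times the identity. For small $\mathcal B$, the definition of $\mathcal X$ gives

$$A(\Phi(x_0))=\bar A(\Phi(x_0))\qquad(x_0\in\mathcal X).\tag{6}$$

We write $\mathbb P$ for Lebesgue measure on $\mathcal X$. The ball $\mathcal B$ will be shrunk finitely many times. Let $F_*(y,z)=(y,z^+)$, evaluated at $\eta=\eta_*$. By Lemma 2, $F\to F_*$ together with all derivatives in $(y,s,\omega)$.

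### C.2 Arrival near the manifold

Let $\sigma_0$ be the first time at which $\|\nabla L(x_t)\|\le8\beta^2\eta\rho$.

**Lemma 9.** *Uniformly over $x_0\in\mathcal B$, we have $\sigma_0\le C\ell/\eta$, $\|z_{\sigma_0}\|\le C$ and $y_{\sigma_0}=\Phi(x_0)+o(1)$. If $\eta_*=0$, the last error is $O(\eta)$. Moreover,*

$$\mathbb P(p_{\sigma_0}\in B)\le e^{C\ell}|B|.$$

*Proof.* Write $x=y+E\xi$ near $y_*$. Taylor expansion shows that the next iterate has coordinates

$$\Big(y,\ \big(I-\eta A-\eta\rho A^2/\|A\xi\|\big)\xi\Big)+O\big(\eta(\|\xi\|+\rho)^2\big).$$

Suppose that $t<\sigma_0$ and $\|\xi_t\|\le\delta$, for a small constant $\delta$. Then $\|A\xi_t\|\ge4\beta^2\eta\rho$, so the displayed matrix is positive definite. Consequently

$$\|\xi_{t+1}\|\le\|\xi_t\|-c\eta(\|\xi_t\|+\rho),\qquad\|y_{t+1}-y_t\|\le C\eta(\|\xi_t\|+\rho)^2.\tag{7}$$

From such a time until $\sigma_0$, the path has length $O(\delta)$ and $y$ moves by $O(\delta^2)$. The same estimates hold with $\rho=0$ for gradient descent, and in continuous time for gradient flow. Hence $U$ is open, $\Phi$ is continuous, and convergence to $\Phi$ is uniform on a small ball $\mathcal B$.

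A SAM step differs from a gradient step by at most $\eta\rho\beta$. By Grönwall's inequality, SAM comes within $\delta$ of $\Phi(x_0)$ in at most $C_\delta/\eta$ steps. The gradient stays bounded away from zero during these steps, because $\nabla L(\bar x)\ne0$ and

$$\|\nabla L(x_{t+1})\|\ge(1-\eta\beta)\|\nabla L(x_t)\|-\eta\rho\beta^2.$$

Afterwards (7) applies. Since $\|\xi_{\sigma_0-1}\|\ge c\eta\rho\ge c\rho^2$, taking logarithms in (7) yields

$$\sum_{t<\sigma_0}\eta\Big(1+\frac{\rho}{\|\nabla L(x_t)\|}\Big)\le C\ell.\tag{8}$$

This bounds $\sigma_0$, and the definition of $\sigma_0$ bounds $z_{\sigma_0}$. As $\delta$ is arbitrary, $y_{\sigma_0}=\Phi(x_0)+o(1)$.

If $\eta_*=0$, apply $D\Phi\,\nabla L=0$ at $x_t+\rho u_t$. This point is within $O(\eta)$ of the segment $[x_t,x_{t+1}]$, so Lemma 7 gives $\|\Phi(x_{t+1})-\Phi(x_t)\|\le C\eta\|x_{t+1}-x_t\|$. The path has bounded length and $\|\Phi(x_{\sigma_0})-y_{\sigma_0}\|\le C\eta\rho$. This proves the $O(\eta)$ bound.

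Finally, consider two trajectories with the same value of $\sigma_0$. For $t<\sigma_0$, we have $\|u_t-\tilde u_t\|\le2\beta\|x_t-\tilde x_t\|/\|\nabla L(x_t)\|$, so

$$\|x_{t+1}-\tilde x_{t+1}\|\ge\Big(1-\eta\beta-\frac{2\eta\rho\beta^2}{\|\nabla L(x_t)\|}\Big)\|x_t-\tilde x_t\|.$$

Each factor is at least $1/4$, and by (8) their product is at least $e^{-C\ell}$. Thus $x_0\mapsto x_t$ has an $e^{C\ell}$-Lipschitz inverse on $\{\sigma_0=t\}$. Sum over the at most $C\ell/\eta\le e^{C\ell}$ values of $t$, and use $dx\le C\,dy\,dz$. ∎

### C.3 Levels of the potential

From now on we consider only times $\sigma_0\le t\le\sigma_0+1/(\eta\rho)$. As long as $z_t$ is bounded, Lemma 2 gives $y_t=y_{\sigma_0}+O(\rho)$. By shrinking $\mathcal B$, we can keep $y_t$ in any prescribed neighborhood of $y_*$.

**Barriers.** Call $h$ a *regular level* if it is not a critical value of $G(y_*,\cdot)$ at $\eta_*$. Near such a level $\|\nabla_zG\|\ge c$, so (4) and $\rho/\eta\to0$ give a gain of at least $c\eta$ per step. Elsewhere $G_t$ drops by at most $C\rho$ per step. Hence once $G_t\ge h$, this remains true. Let $\sigma(h)$ be the first time $t\ge\sigma_0$ with $G_t\ge h$.

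All levels $h\le0$ are regular. Since $G\le\beta s-\frac34s^2$ and $G_{\sigma_0}\ge-C$, it follows that $\|z_t\|\le R$ throughout, for a constant $R$. All preimages below are taken within the compact domain where $\|z\|\le R$.

**Quiet steps.** Let $\mathcal Q_h$ be the set of $(s,\omega)$ at which $\mathcal I=0$ and $G=h$, for $(y,\eta)=(y_*,\eta_*)$. By (3) and (5), $\mathcal I=0$ exactly when $\omega\in V_j$ for some $j$ and

$$s=\frac{a_j}{2-\eta_*a_j}\quad(\eta_*>0),\qquad\qquad s\in[0,a_j]\quad(\eta_*=0).$$

In the second case $G=s(a_j-s)$. This gives three cases.

- If $h<0$, or if $h=0<\eta_*$, then $\mathcal Q_h$ is empty.
- If $h=0=\eta_*$, then $\mathcal Q_h$ consists of the points with $\omega\in V_j$ and $s\in\{0,a_j\}$.
- If $h>0$, then $\mathcal Q_h$ is a finite, possibly empty, union of disjoint spheres $\{z\in V_j:\|z\|=s_*\}$ with $s_*>0$. At $y_*$, the map $F_*$ permutes these spheres and $F_*^2$ fixes them pointwise.

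Compactness and (4) give the following fact.

> **(Q)** For every $h$ and $\delta>0$ there is $\gamma\in(0,\delta)$ such that, if $\|y_t-y_*\|\le\gamma$ and $G_t,G_{t+1}\in[h-\gamma,h+\gamma]$, then $(s_t,\omega_t)$ is within $\delta$ of $\mathcal Q_h$.

We call such a time $t$ *quiet*. If $\mathcal Q_h$ is empty, there are no quiet times.

### C.4 Three volume estimates

**Lemma 10 (One step).** *There is $\alpha\in(0,1/2]$ such that $|F^{-1}B|\le C|B|^\alpha$ for every $B$.*

*Proof.* Use the measure $dy\,ds\,d\omega$ on the domain, which dominates $c\,dy\,dz$. With $f(z)=\|Az\|$, the Jacobian determinant of $F_*$ in these coordinates is

$$s^{M-1}\det\big(I-\eta_*A-s^{-1}\nabla^2f(\omega)\big).$$

Because $\nabla^2f(\omega)\omega=0$, this is a polynomial in $s$ of degree $M-1$. Its leading coefficient is $\det(I-\eta_*A)\ge2^{-M}$. So the $(M-1)$-th derivative in $s$ of the Jacobian determinant of $F$ is bounded away from zero.

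By Lemma 6, or directly if $M=1$, that determinant has modulus at most $\epsilon$ on a set of measure at most $C\epsilon^{1/M}$. Lemma 8, in finitely many charts, then gives $|F^{-1}B|\le C\epsilon^{1/M}+C\epsilon^{-D-1}|B|$. For $|B|\le1$, take $\epsilon=|B|^{1/(D+2)}$. For larger $B$ the claim is trivial. ∎

By Lemmas 9 and 10, the event that some $z_t$ vanishes is null, and we discard it.

If $M=1$, every level up to $h_*$ is regular. Then $\sigma(h_*)\le\sigma_0+C/\eta$ and Theorem 4 follows. We now assume $M\ge2$, so that $J\ge2$.

**Lemma 11 (Crossing the discontinuity).** *There is a regular level $h_1\in(0,h_*)$ such that $\sigma(h_1)\le\sigma_0+C/\eta$ and, for some $C_0\ge1$,*

$$\sup\big\{\mathbb P(p_{\sigma(h_1)}\in B):|B|\le\exp(-\ell^{C_0})\big\}\to0.$$

*Proof.* We take $h_1$ below all critical values, which gives the time bound. If $\eta_*>0$, the passage has $O(1)$ steps, and Lemmas 9 and 10 finish the proof.

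Assume $\eta_*=0$. We choose a small $\kappa$, and then a much smaller $\delta$. In Steps 1 and 2, implied constants do not depend on these two numbers. By (6) and Lemma 9, there is $C_1$ with $\|A(y_t)-\bar A(y_t)\|\le C_1\eta$.

*Step 1: the two-step map near zero.* Fix $j$ and put $V=V_j$. Split $z=z_V+z_\perp$ and let $\theta=\|\omega_\perp\|$. With $\bar f(z)=\|\bar Az\|$, two steps of $z\mapsto z-\nabla\bar f(z)$ send $z$ to $z+W$, where

$$W(y,s,\omega)=\nabla\bar f\big(\nabla\bar f(\omega)-s\omega\big)-\nabla\bar f(\omega).$$

This function is smooth for small $s$. It vanishes for $\omega\in V$ and is equivariant under $\omega_\perp\mapsto-\omega_\perp$. For small $\theta$ we can therefore write

$$W_V=Q[\omega_\perp,\omega_\perp],\qquad W_\perp=\Lambda\omega_\perp,$$

with $Q,\Lambda$ smooth. At $y=y_*$, $s=0$ and $\omega\in V$, differentiation shows that $\Lambda$ is the matrix $\Lambda_*$ that acts on $V_i$, $i\ne j$, as $a_i^2(a_i^2-a_j^2)/a_j^3$. This matrix is invertible.

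Write $F^2(y,z)=(y'',z'')$. By Lemma 2, $z''=z+W+W'$, where $W'$ has bounded derivatives in $(y,s,\omega)$. Where $\|A-\bar A\|=O(\eta)$, both $W'$ and its first derivatives in $(s,\omega)$ are $O(\eta)$.

*Step 2: volume expansion.* Let $\mathcal D_j$ be the set on which

$$\|y-y_*\|\le\delta,\quad\|A-\bar A\|\le C_1\eta,\quad\eta/\kappa\le s\le\delta,\quad\theta^2\le\kappa s.$$

On this set, in the splitting $V\oplus V^\perp$,

$$\partial_zz''=\begin{pmatrix}I+O(\theta^2/s)&O(\theta/s)\\O(\theta/s)&I+(\Lambda+O(\theta))/s\end{pmatrix}+O(\eta/s).$$

Also $\partial_yz''=O(1)$, $\partial_yy''=I+o(1)$ and $\partial_zy''=o(1)$.

Take any $\bar s=s(1+O(\kappa))$. Multiply the $V^\perp$ rows and the $V^\perp$ columns of $D(F^2)$ by $\sqrt{\bar s}$. Multiply its $y$ columns by $\kappa$ and its $y$ rows by $1/\kappa$. The result is

$$\operatorname{diag}(I,I,\Lambda_*)+O(\sqrt\kappa+\delta)+o(1).\tag{9}$$

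Since $V^\perp\ne\{0\}$, this gives $|\det D(F^2)|\ge c/\delta\ge2M$ on $\mathcal D_j$.

The map $F^2$ is also injective on $\mathcal D_j$. Suppose two points have the same image, and put $\bar s=\|z_V''\|$. Both points satisfy

$$y=y''+O(\eta\rho^2),\qquad z_V=z_V''+O(\kappa\bar s),\qquad\|z_\perp\|\le2\sqrt\kappa\,\bar s^{3/2}.$$

These conditions are convex, and they imply (9) with this fixed $\bar s$ along the whole segment between the points. The average of $D(F^2)$ on the segment is then invertible, so the points coincide. For $\mathcal D=\bigcup_j\mathcal D_j$ we conclude that

$$|\mathcal D\cap F^{-2}B|\le|B|/2.\tag{10}$$

*Step 3: few other steps.* Let $h_1$ be at most the number $\gamma$ that (Q) gives for $h=0$ and $\delta$. The gain $\mathcal I$ is bounded away from zero on $\{G\le-h_1\}$, so $\sigma(-h_1)\le\sigma_0+C$.

The times from $\sigma(-h_1)$ to $\sigma(h_1)-2$ are quiet. By the description of $\mathcal Q_0$ and (5), they alternate between *small* times, with $s_t\le\delta$, and times with $s_t$ near some $a_j$. At a small time, $cs_t\le G_t\le Cs_t$, and $\theta\le\delta$ for some $j$. Since $G_t$ gains at least $c\eta$ per step, all small times after the first $O(1/\kappa)$ have $s_t\ge\eta/\kappa$.

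At each of these later small times, either $p_t\in\mathcal D$ or $\theta^2>\kappa s_t$. In the second case, Step 1 gives

$$C\delta\ge s_{t+2}\ge c\theta-C\eta\ge s_t^{2/3},$$

and hence $G_{t+2}\ge G_t^{3/4}$. During these times $\log(1/G_t)$ decreases, starts below $C\ell$ and stays above $1$. The second case therefore occurs $O(\log\ell)$ times.

Thus the passage from $\sigma_0$ to $\sigma(h_1)$ consists of double steps that start in $\mathcal D$, together with at most $N=O(\log\ell)$ other single steps.

*Step 4: pulling back.* Let $\mathcal R(B)$ be the set of points that reach $B$ by zero or more double steps, each starting in $\mathcal D$. By (10), $|\mathcal R(B)|\le2|B|$. Define

$$B_0=\mathcal R(B),\qquad B_{i+1}=\mathcal R(B_i\cup F^{-1}B_i).$$

Lemma 10 gives $|B_{i+1}|\le C|B_i|^\alpha$. Hence $|B_N|\le C|B|^{\alpha^N}$, where $\alpha^N\ge\ell^{-C}$. If $p_{\sigma(h_1)}\in B$, then $p_{\sigma_0}\in B_N$. Lemma 9 completes the proof for large enough $C_0$. ∎

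**Lemma 12 (Cycles along lower eigenvectors).** *Let $h>0$, and let $\mathcal S\subset V_j$ be a sphere of $\mathcal Q_h$ with $j\ge2$. There is a neighborhood $\mathcal N$ of $\{y_*\}\times\mathcal S$ with the following properties. Write $\mathcal W_k=\{p:F^{2i}p\in\mathcal N\text{ for }0\le i\le k\}$.*

*(i) If $p_t\in\mathcal N$, then $\|z_{t+2}^{(1)}\|\ge(1+c)\|z_t^{(1)}\|-C\rho$.*

*(ii) $|\mathcal W_k|\le Ce^{-ck}$.*

*(iii) $|\mathcal W_k\cap F^{-2k}B|\le C^k|B|^{c/k}$ for $k\ge1$ and $|B|\le1$.*

*Proof.* Let $s_*$ be the radius of $\mathcal S$. Let $r,r'>0$ be the values of $\|A(y_*)z\|$ on $\mathcal S$ and on its image. Define

$$m_i(r)=\eta_*a_i+a_i^2/r-1,\qquad\mu_i=m_i(r)m_i(r').$$

At $y_*$, one step of $F_*$ multiplies $z^{(i)}$ by $-m_i(\|Az\|)$. In particular $m_j(r)=r'/r$ and $m_j(r')=r/r'$. Both are positive and $a_1>a_j$, so $\mu_1>\mu_j=1$. As $A(y)$ preserves $V_1$, continuity and Lemma 2 prove (i).

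*Step 1: a global model.* Let $\nu>1$ be the least value of $|\mu_i|$ that exceeds one, and fix $\nu_0\in(1,\nu)$. Within $V_j$ and near $\mathcal S$, the map $F_*^2$ at $y_*$ is

$$s\omega\mapsto\big(s_*+(1-\eta_*a_j)^2(s-s_*)\big)\omega.$$

Its radial slope lies in $[1/4,1]$. Extend it from a thin shell to a radial diffeomorphism $\psi$ of $V_j$ that is $\nu_0$-Lipschitz and equals the identity outside a slightly thicker shell.

Let $T_0$ fix $y$, act as $\psi$ on $V_j$, and multiply $V_i$ by $\mu_i$ for $i\ne j$. Near $\mathcal S$ we have $\|A(y_*)z\|=a_j\|z^{(j)}\|+O(\|z-z^{(j)}\|^2)$. So, at $y=y_*$, the difference $F_*^2-T_0$ and its first $z$-derivatives vanish on $\mathcal S$.

Rescale $y=y_*+\delta_0^2w$ for a small $\delta_0$. Take a cutoff $\chi$ equal to one where $\|w\|\le1$ and $\operatorname{dist}(z,\mathcal S)\le\delta_0$. Let it be supported where these bounds are doubled, with gradient $O(1/\delta_0)$. On its support, $F^2-T_0$ has size $O(\delta_0^2)+o(1)$ and derivative $O(\delta_0)+o(1)$. Therefore

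$$\Psi=T_0+\chi\cdot(F^2-T_0)$$

is defined on all of $\mathbb R^D$, and $\Psi-T_0$ is $\kappa$-Lipschitz for any prescribed $\kappa$ once $\delta_0$ is small. For fixed $\delta_0$, the derivatives of $\Psi$ of each positive order are bounded uniformly in $(\eta,\rho)$.

We let $\mathcal N$ be the $\delta$-neighborhood of $\{w=0\}\times\mathcal S$, where $\delta\ll\delta_0$ is chosen last. On $\mathcal N$ we have $\Psi=F^2$. The rescaling changes measures by a constant factor.

*Step 2: proof of (ii).* Let $E^u$ be the sum of the $V_i$ with $|\mu_i|>1$. Split the difference of two points as $b_u+b_c$ along $E^u$ and its orthogonal complement. If $\|b_c\|\le\|b_u\|$, the difference of their images under $\Psi$ satisfies

$$\|b_u'\|\ge(\nu-2\kappa)\|b_u\|,\qquad\|b_c'\|\le(\nu_0+2\kappa)\|b_u\|.$$

For $4\kappa<\nu-\nu_0$, the condition is preserved and $b_u$ grows geometrically. Since $\mathcal N$ is bounded, every slice of $\mathcal W_k$ parallel to $E^u$ has diameter at most $C(\nu-2\kappa)^{-k}$. Fubini's theorem gives (ii).

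*Step 3: images of slices remain smooth graphs.* Let $E^-$ be the sum of the $V_i$ with $\mu_i=0$, and let $E^+$ be its orthogonal complement in $\mathbb R^D$. Then $T_0(q,q^-)=(T_+(q),0)$. Here $T_+$ is a diffeomorphism of $E^+$ whose inverse is $1/(2a)$-Lipschitz, for some $a\in(0,1)$ independent of $\delta_0$.

Take a smooth $1$-Lipschitz function $\phi:E^+\to E^-$ and put $P(q)=\Psi^+(q,\phi(q))$. If $2\kappa\le a$, then $P$ is a diffeomorphism with a $1/a$-Lipschitz inverse. So $\Psi$ maps the graph of $\phi$ onto the graph of the function $\hat\phi$ defined by

$$\hat\phi(P(q))=\Psi^-(q,\phi(q)),$$

and $\|D\hat\phi\|\le2\kappa/a\le1$.

Differentiate this identity $n\ge2$ times. The coefficient of $D^n\phi$ is $\partial_-\Psi^--D\hat\phi\,\partial_-\Psi^+$, which has norm at most $2\kappa$. Hence

$$\|D^n\hat\phi\|_\infty\le2\kappa a^{-n}\|D^n\phi\|_\infty+K_n,$$

where $K_n$ depends only on $a$, on derivative bounds for $\Psi$, and on bounds for the derivatives of $\phi,\hat\phi$ of orders $1$ to $n-1$.

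Choose $\kappa\le a^{2M}/4$ and induct on $n$. It follows that all forward images of slices parallel to $E^+$ are graphs of slope at most $2\kappa/a$. Their derivatives up to order $2M$ have a common bound, which does not depend on $\delta$.

*Step 4: the determinant on these graphs.* At $(y_*,s\omega)$ with $\omega\in V_j$, the matrix $DF_*$ is block triangular, with the identity as its $y$-block. Its $z$-block acts as $1-\eta_*a_j$ on $\omega$, and as $-m_i(a_js)$ on $V_i\cap\omega^\perp$. Each factor $m_i(a_js)$ has only simple zeros in $s$. The same holds at the second step, because $ds'/ds\ne0$ in (5).

Let $d\le2M$ be the sum of the coranks of $DF_*$ on $\mathcal S$ and on its image. A determinant vanishes to order at least the corank. Thus, on $\{w=0\}\times\mathcal S$, all derivatives of $\det D(F_*^2)$ of order below $d$ vanish. By the factorization above, its $d$-th radial derivative is a nonzero constant there.

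Put $\mathcal J=\det D(F^2)$. If $d=0$, then $|\mathcal J|\ge c$ on $\mathcal N$. Otherwise cover $\mathcal N$ by finitely many balls of radius $2\delta$ with centers $(0,s_*\omega_0)$. For one such ball and one graph from Step 3, consider the curves

$$\zeta(\tau)=\big(q+\tau\omega_0,\ \phi(q+\tau\omega_0)\big).$$

The derivative $(\mathcal J\circ\zeta)^{(d)}$ equals $D^d\mathcal J[\zeta',\dots,\zeta']$ plus terms that contain lower derivatives of $\mathcal J$. Within $10\delta$ of the center, the first term is bounded away from zero for small $\kappa$, since $\zeta'=\omega_0+O(\kappa/a)$. The other terms are $O(\delta)+o(1)$, by Step 3 and the vanishing just proved. For small $\delta$, therefore, $|(\mathcal J\circ\zeta)^{(d)}|\ge c$ there.

The parameters $\tau$ at which $\zeta$ lies in the ball are contained in an interval on which $\zeta$ stays within $10\delta$ of the center. Apply Lemma 6 on that interval and integrate over the parallel lines. The part of the graph lying in $\mathcal N\cap\{|\mathcal J|\le\epsilon\}$ then has a projection to $E^+$ of measure at most $C\epsilon^{1/(2M)}$.

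Pull this set back through the maps $P$, and integrate over the initial slices. For $i\le k$ we obtain

$$\big|\{p\in\mathcal W_k:|\mathcal J(F^{2i}p)|\le\epsilon\}\big|\le C^{i+1}\epsilon^{1/(2M)}.$$

On the rest of $\mathcal W_k$, apply Lemma 8 to $F^2$ a total of $k$ times. This gives

$$|\mathcal W_k\cap F^{-2k}B|\le C^k\big(\epsilon^{1/(2M)}+\epsilon^{-(D+1)k}|B|\big).$$

The choice $\epsilon=|B|^{1/(2(D+1)k)}$ proves (iii). ∎

### C.5 Completing the proof

Above the level $h_1$, a single step cannot destroy the top component. To see this, put $r=\|Az\|$ and note that $h_1\le G\le r-(1-\eta\lambda_1/2)r^2/\lambda_1^2$. This implies $\eta\lambda_1+\lambda_1^2/r-1\ge h_1\lambda_1^2/r^2$. Hence

$$\|z_{t+1}^{(1)}\|\ge c\|z_t^{(1)}\|-C\rho\qquad(t\ge\sigma(h_1)).\tag{11}$$

For each $h\in[h_1,h_*]$, choose $\delta$ so small that the $\delta$-neighborhoods of the sets $\{y_*\}\times\mathcal S$, for the spheres $\mathcal S$ of $\mathcal Q_h$, have three properties.

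- The map $F^2$ sends no point of one neighborhood into another.
- For $j\ge2$, the neighborhood lies in the set $\mathcal N$ of Lemma 12.
- For $j=1$, both $\|z^{(1)}\|$ and $\|\nabla_zG\|$ are bounded away from zero on it. This is possible because $h$ is below the top critical value.

Fact (Q) then supplies an interval around each $h$. By compactness, there are regular levels $h_1<h_2<\dots<h_n=h_*$ such that each $[h_i,h_{i+1}]$ lies in one of these intervals. Shrink $\mathcal B$ to accommodate these finitely many choices.

We prove the following statement by induction on $i$, with constants $C_i\ge1$ and $c_i>0$.

> Outside a set of measure $o(1)$, $\sigma(h_i)\le\sigma_0+C/\eta+\ell^C$. Moreover, $\mathbb P(p_{\sigma(h_i)}\in B)\to0$ uniformly over sets $B\subset\{\|z^{(1)}\|<c_i\}$ with $|B|\le\exp(-\ell^{C_i})$.

Lemma 11 is the case $i=1$. For the inductive step, write $\sigma=\sigma(h_i)$ and $\sigma'=\sigma(h_{i+1})$. The times from $\sigma$ to $\sigma'-2$ are quiet. So either $\sigma'\le\sigma+1$, or the points $p_\sigma,p_{\sigma+2},\dots$ stay near a single sphere $\mathcal S\subset V_j$ until at most three steps before $\sigma'$. There are three cases.

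*Case 1: the points stay near a sphere with $j=1$.* By (4), each pair of steps gains at least $c\eta$, so $\sigma'\le\sigma+C/\eta$. By (11), $\|z_{\sigma'}^{(1)}\|$ is bounded below by a positive constant.

*Case 2: Case 1 fails and $\|z_\sigma^{(1)}\|\ge c_i$.* Lemma 12(i) and $\|z_t\|\le R$ give $\sigma'\le\sigma+C$. By (11), $\|z_{\sigma'}^{(1)}\|$ is again bounded below. Let $c_{i+1}$ be the smaller of the two lower bounds.

*Case 3: Case 1 fails and $\|z_\sigma^{(1)}\|<c_i$.* Put $K=\lceil\ell^{C_i+1}\rceil$. By Lemma 12(ii) and the induction hypothesis, $p_\sigma$ avoids the sets $\mathcal W_K$ except on a set of measure $o(1)$. When it avoids them, $\sigma'\le\sigma+2K+3$. This proves the time bound.

Now let $B\subset\{\|z^{(1)}\|<c_{i+1}\}$ have $|B|\le\exp(-\ell^{2C_i+3})$. Put $\hat B=\bigcup_{m=0}^3F^{-m}B$, so that $|\hat B|\le C|B|^{\alpha^3}$ by Lemma 10. The event $p_{\sigma'}\in B$ can occur only in Case 3, and it forces $p_\sigma$ into

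$$\hat B\ \cup\ \bigcup_{\mathcal S}\Big(\mathcal W_K\cup\bigcup_{1\le k<K}\big(\mathcal W_k\cap F^{-2k}\hat B\big)\Big),$$

where $\mathcal S$ ranges over the spheres with $j\ge2$. By Lemma 12, this set has measure at most

$$|\hat B|+Ce^{-cK}+KC^K|\hat B|^{c/K}\le\exp(-\ell^{C_i}).$$

Apply the induction hypothesis to its intersection with $\{\|z^{(1)}\|<c_i\}$. This closes the induction with $C_{i+1}=2C_i+3$.

All these times are $o(1/(\eta\rho))$, so they lie within the window fixed in Section C.3. The case $i=n$, together with Lemma 9, proves Theorem 4. ∎

## Appendix D. Proof of Theorem 5: tracking the flow

**Localization.** The starting points in $\Omega_T$ form an open set, and $\Gamma$ is null. Partition $\Omega_T\setminus\Gamma$ by the number of distinct Hessian eigenvalues at $\Phi(x_0)$. By Lindelöf's theorem, each part is covered by countably many sets $\mathcal X$ from Theorem 4, with balls as small as we wish. Since the law of $x_0$ is absolutely continuous, it suffices to prove convergence in Lebesgue measure on one such set.

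Shrink its ball so that all the flows $X([0,T])$ lie in the interior of one compact set $\mathcal K\subset\Gamma_+$. The function $G$ does not depend on the frame $E$, so (4) holds uniformly over $\mathcal K$.

**Staying near the top cycle.** Put $\Delta_t=g(\lambda_1(y_t))-G_t\ge0$. Fix $\epsilon>0$ smaller than half the minimum of $g(\lambda_1)-g(\lambda_2)$ on $\mathcal K$.

Start at the time $\sigma$ of Theorem 4. Near $y_*$, the gradient $\nabla_zG$ is bounded away from zero where $G\ge h_*$ and $\Delta\ge\epsilon$. By (4), we reach $\Delta_t\le\epsilon$ within $C_\epsilon/\eta$ further steps. This happens before time $1/(\eta\rho)$, and with $y_t=\Phi(x_0)+o(1)$.

While $y_t\in\mathcal K$, the quantity $\Delta_t$ decreases whenever it lies in $[\epsilon/2,\epsilon]$, and it never increases by more than $C\rho$ in one step. Thus $\Delta_t\le\epsilon$ persists.

Write $o_\epsilon(1)$ for an error that vanishes when we first pass to the limit along the sequence and then let $\epsilon\to0$. The maximizers of $G(y,\cdot)$ are its two top critical points. So compactness and Lemma 2 give

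$$Ez_t=\pm\frac{\lambda_1}{2-\eta\lambda_1}e_1+o_\epsilon(1),\qquad u_t=\pm e_1+o_\epsilon(1),\qquad z_{t+1}=-z_t+o_\epsilon(1).\tag{12}$$

**The drift.** Let $y=y_t$, and let $\Pi$ be the orthogonal projector onto $T_y\Gamma$. By (12), the update gradients at times $t$ and $t+1$ are evaluated at points $y+\rho h$ with

$$h=\pm\frac{2}{2-\eta\lambda_1}e_1+o_\epsilon(1).$$

Since $\Pi\nabla^2L(y)=0$, we have

$$\Pi\nabla L(y+\rho h)=\tfrac{\rho^2}{2}\,\Pi\nabla^3L(y)[h,h]+O(\rho^3).$$

Also $\Pi\nabla^3L(y)[e_1,e_1]=\nabla_\Gamma\lambda_1(y)$, because $\lambda_1$ is simple. Therefore

$$\Pi(x_{t+2}-x_t)=-2\eta\rho^2\Big(\frac{2\nabla_\Gamma\lambda_1(y)}{(2-\eta_*\lambda_1(y))^2}+o_\epsilon(1)\Big).$$

On the segment from $x_t$ to $x_{t+2}$, the derivative of the projection onto $\Gamma$ is $\Pi+O(\eta\rho)$. By (12), $\|x_{t+2}-x_t\|=\eta\rho\,o_\epsilon(1)$. Hence $y_{t+2}-y_t$ obeys the same formula.

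This is an Euler scheme for (2), with step $2\eta\rho^2$ and uniform error $o_\epsilon(1)$ in the vector field. The field is Lipschitz on $\mathcal K$. Grönwall's inequality gives $y_t=X(\eta\rho^2t)+o_\epsilon(1)$ up to time $T/(\eta\rho^2)$, and in particular $y_t$ does not leave $\mathcal K$. Finally, $\|x_t-y_t\|=O(\eta\rho)$, and (12) gives the alignment of $u_t$. Let $\epsilon\to0$. ∎

## Appendix E. Proof of Proposition 1: the obstructions

Choose $\mathcal B$ so that the first coordinate of $\Phi(x_0)$ lies in $(0.099,0.101)$.

*(a)* The plane $v=0$ is invariant. On it, SAM runs on a loss with $M=1$ and eigenvalue $1-y$. Theorem 5, applied within the plane, gives the limit $\dot y=1/2$.

*(b)* Put $(z_1,z_2)=(v,w)/(\eta\rho)$, $a_1=1+y$, $a_2=1-y$ and $r=\|\nabla L\|/(\eta\rho)$. While $z$ is bounded and $r\ge c$, substitution in (1) gives

$$z_{i,t+1}=\big(1-\eta a_i-a_i^2/r+O(\rho)\big)z_{i,t}.$$

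Let $\varepsilon_t=|z_{1,t}|-a_1/(2-\eta a_1)$. As long as $\varepsilon_t$ and $z_{2,t}$ are $o(1)$, we obtain

$$y_{t+1}=y_t-\big(\tfrac12+o(1)\big)\eta\rho^2,\qquad|z_{2,t+1}|=\big(m(y_t)+o(1)\big)|z_{2,t}|,\tag{13}$$

where $m(y)=2\big(\tfrac{1-y}{1+y}\big)^2-1$ is positive on the range considered.

By Theorem 5, with probability tending to one, (13) holds while $y$ falls from $0.08$ to $0.04$. This takes $(0.08+o(1))/(\eta\rho^2)$ steps, and $m\le0.71$ throughout. At the end, $|z_2|\le\exp(-0.027/(\eta\rho^2))$.

From then on we show by induction that $\varepsilon_t=o(1)$ and $|z_{2,t}|\le\rho$, until $y$ reaches $-0.03$. These two bounds give $|\varepsilon_{t+1}|\le(1-\eta/2)|\varepsilon_t|+C\rho$, which preserves the first because $\rho/\eta\to0$.

For the second, note that $m\le1$ on $[0,0.04]$ and $m\le1.26$ on $[-0.03,0]$. Crossing the latter interval takes $(0.06+o(1))/(\eta\rho^2)$ steps. By (13), $|z_2|$ grows in total by a factor of at most $\exp(0.015/(\eta\rho^2))$. It therefore stays below $\exp(-0.012/(\eta\rho^2))\le\rho$. Hence (13) holds until $y=-0.03$. ∎
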